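# Sharp Limits on the Correction of Wiring Errors by Travelling Waves in a Linearised Neural Field Theory of Topographic Development

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecular guidance leaves a topographic map with misplaced connections, and waves of spontaneous activity are thought to remove them. Gale, Rodger, Small and Eglen solved a linearised neural field model of this stage for translation-invariant connections. Such connections are the same for every cell, so their solution does not say how much random error the waves can remove.

We add frozen white-noise errors, cut off at the cellular scale, to the linearised model. The lateral kernel is fixed, stable and symmetric, and the input is homogeneous and directionally unbiased. The residual error is the error energy on one arbor area divided by the energy of the arbor, normalised to 1 for an untrained sharp map. Under antisymmetric spike timing dependent plasticity we prove that it is at least $4/9$, in every dimension and for every such kernel and input, and that $4/9$ is best possible. The symmetric window, which the earlier study set aside, has no such floor. If plasticity amplifies by at most $M$ and the lateral gain varies by at most a fixed factor $R>1$, its optimal residual error is asymptotic to $\pi/(\sqrt{2M}\log R)$ as $M\to\infty$. No window with non-negative cosine and sine transforms does asymptotically better. The extremal examples use tuned dispersive waves. For waves of one speed and a radial kernel with smooth transform, the symmetric window keeps a positive floor unless the speed satisfies a tangency condition.

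## 1 Introduction

In a topographic map, nearby cells of one brain region project to nearby cells of another. The mouse projection from retina to superior colliculus is laid out coarsely by molecular gradients, with many branches in the wrong place, and is then refined while waves of activity cross the retina [4]. Refinement therefore has two parts: the typical arbor narrows, and connections that deviate from it are lost. In the $\beta2$ knock-out the waves are altered and the map stays diffuse [10, 14].

Classical theories train the map with static patterns [15, 16]. Their linear stage can be analysed in Fourier modes that carry one wave number for each region [9, 11], and we use the same decomposition. Moving patterns bring in the time course of plasticity. Bennett and Bair [2] showed that waves and spike timing dependent plasticity (STDP) act as a spatial band-pass filter on the inputs of a cell. Crodelle and Dai [6] studied refinement under a triplet rule by simulation and reduced models.

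There is also evidence that the symmetry of the plasticity window matters. A nearly symmetric window has been measured at retinogeniculate synapses [3], and it accounts for ON/OFF segregation better than pair-based STDP [8]. In artificial networks, Pogodin et al. [12] reduced the cell-to-cell variance of weights using specially arranged lateral connections and an anti-Hebbian rule. These works study particular mechanisms. We know of no earlier bound on error correction that holds over all inputs and lateral kernels.

The closest work is that of Gale et al. [7], who combined Amari's field [1] with Robinson's plasticity rule [13]. After linearising and assuming translation invariance, they obtained the steady state $\hat S(k)=S_0/(S_1-S_2G(k))$. They considered both STDP and a symmetric rule, correlation dependent plasticity (CDP), and continued with STDP. They found that slower and thinner waves give narrower arbors.

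In this paper we determine how far refinement in that linearised model can go when the initial wiring contains errors. Theorem 1 gives a lower bound on the variance that STDP leaves around any mean arbor, and examples showing that it is sharp. It implies a lower bound on the size of an arbor that stands above the errors. Theorem 2 shows that tuned CDP can pass this bound by an arbitrarily large factor and finds the optimal rate. Theorem 3 treats waves of a single speed. Table 1 lists the notation.

| Symbol | Description |
|---|---|
| $S$, $s$ | Feed-forward kernel and mean arbor |
| $\Phi$, $\kappa$ | Molecular cue and strength of its errors |
| $W$, $\alpha$, $\xi$ | Lateral kernel, $\alpha=1-\hat W$, $\xi=\log\alpha$ |
| $H$, $P$ | Plasticity window and input spectrum |
| $k$, $p$ | Post-synaptic and pre-synaptic wave numbers |
| $\gamma$, $m$ | Hebbian growth rate and amplification of a mode |
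| $V$, $\mathcal A$, $\mathcal E$ | Weight variance, arbor area, residual error |

*Table 1: Notation.*

## 2 Model

Both regions are copies of $\mathbb R^d$. Cells have a finite size, so we keep only wave numbers in the ball $B=\{|k|\le K\}$, where $K$ is arbitrary. Integrals over $k$ and $p$ are over $B$ unless stated otherwise.

**Neural Field Theory.** Let $a$ and $u$ be the deviations of pre-synaptic and post-synaptic activity from baseline. With the slope of the firing rate absorbed into the kernels, the linearised field obeys
$$\tau\partial_tu+u-W*u=\int S(x,y,T)\,a(y,t)\,dy. \tag{1}$$
We assume that $\alpha(k)=1-\hat W(k)$ is real, even, continuous and positive. Positivity is the stability of the activity, and $1/\alpha(k)$ is the static gain of mode $k$. We write $\xi=\log\alpha$.

**Input Stimulus.** The input has mean zero and covariance
$$\langle a(y+z,t+t')\,a(y,t)\rangle=(2\pi)^{-d}\iint e^{i(p\cdot z+\omega t')}P(p,d\omega)\,dp. \tag{2}$$
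Each $P(p,\cdot)$ is a finite non-negative measure. We assume that $P$ is even in $p$ and in $\omega$ separately. As in [7], this says that opposite directions of travel are equally likely.

We speak of *dispersive waves* when
$$P(p,d\omega)=\tfrac12P(p)\,(\delta_{\omega(p)}+\delta_{-\omega(p)})$$
for non-negative even functions $P(p)$ and $\omega(p)$. They have a *single speed* when $\omega(p)=c|p|$. Plane waves $h(n\cdot y-ct-y_0)$, with uniform directions $n$ and Poisson offsets $y_0$, have a single speed and $P(p)\propto|p|^{1-d}|\hat h(|p|)|^2$. The case $d=1$ corresponds to the stimulus of [7].

**Plasticity Windows.** For an integrable real window $H$, put
$$H_e(\omega)=\int H(t)\cos\omega t\,dt,\qquad H_o(\omega)=\int H(t)\sin\omega t\,dt.$$
We call $H$ *Hebbian* if $H_e(\omega)\ge0$ and $\omega H_o(\omega)\ge0$ for all $\omega$.

The exponential window equals $A_+e^{-t/t_p}$ for $t\ge0$ and $A_-e^{t/t_p}$ for $t<0$, with $A_+>0$. It has
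$$H_e=\frac{(A_++A_-)\,t_p}{1+\omega^2t_p^2},\qquad H_o=\frac{(A_+-A_-)\,\omega t_p^2}{1+\omega^2t_p^2}, \tag{3}$$
so it is Hebbian when $|A_-|\le A_+$. By STDP and CDP we mean the cases $A_-=-A_+$ and $A_-=A_+$.

**Wiring Errors.** We measure the slow time $T$ in synaptic lifetimes. The averaged plasticity equation is
$$\partial_TS=-S+\Phi+\int H(t')\,\langle u(x,t+t')\,a(y,t)\rangle\,dt',\qquad \Phi(x,y)=\phi(x-y)+\kappa\,\eta(x,y). \tag{4}$$
The source $\Phi$ is the wiring that molecular cues would maintain without activity. Its ordered part satisfies $|\hat\phi|\le1_B$, and we call the cue *sharp* if $\hat\phi=1_B$. Its errors $\eta$ are white noise in $(x,y)$, cut off to $B\times B$ and constant in time. We take $\kappa>0$.

The constant source $S_0$ in [7] is attributed there to noise. In position space it is a multiple of $\delta(x-y)$, so it plays the part of our sharp cue. The term $\kappa\eta$ is the only ingredient here that breaks translation invariance.

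## 3 Analysis

**Synaptic Dynamics.** Take $S=e^{i(k\cdot x-p\cdot y)}$. Equations (1) and (2) give
$$\langle u(x,t+t')\,a(y,t)\rangle=S(x,y)\int\frac{e^{i\omega t'}}{\alpha(k)+i\tau\omega}\,P(p,d\omega).$$
After integration against $H$, the imaginary part is odd in $\omega$ and vanishes. The Hebbian term therefore multiplies this mode by
$$\gamma(k,p)=\int\frac{\alpha(k)H_e(\omega)+\tau\omega H_o(\omega)}{\alpha(k)^2+\tau^2\omega^2}\,P(p,d\omega). \tag{5}$$
We assume that $\gamma$ is bounded, and we interpret (4) through this Fourier multiplier. A model is *stable* if $\sup\gamma<1$. Its steady state is then $\Phi$ filtered by $1/(1-\gamma)$. For single-speed waves in one dimension, $\gamma(k,k)$ is a constant multiple of the training function $G(k)$, and the diagonal $k=p$ recovers the solution of [7].

Gale et al. subtract the constant part of their solution. We do the same and study the learned map $S-\Phi$, whose multiplier is
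$$m(k,p)=\frac{\gamma(k,p)}{1-\gamma(k,p)}. \tag{6}$$

**Residual Error.** Consider any map obtained by filtering $\Phi$ with a bounded real multiplier $m$. Write
$$f(p)=m(p,p),\qquad q=f^2|\hat\phi|^2\le f^2.$$
The mean of the map is $s(x-y)$, where $\hat s=f\hat\phi$. We always assume that $s\ne0$. The variance of the map at every point is
$$V=\kappa^2(2\pi)^{-2d}\iint m^2\,dk\,dp.$$

Two mean arbors a distance $z$ apart have overlap $\rho(z)=\|s\|_2^{-2}\int s(y)s(y+z)\,dy$. We define the arbor area by $\mathcal A=\int\rho^2$. Plancherel's theorem gives $\|s\|_2^2=(2\pi)^{-d}\int q$ and $\mathcal A=(2\pi)^d\int q^2/(\int q)^2$. The *residual error* is
$$\mathcal E=\frac{V\mathcal A}{\kappa^2\|s\|_2^2}=\frac{\iint m^2\,\int q^2}{(\int q)^3}. \tag{7}$$

The untrained sharp cue has $\mathcal E=1$. Rescaling the weights does not change $\mathcal E$, and blurring the cue cannot bring it below 1. Indeed, if $m=m_1(k)m_2(p)$, the inequalities of Cauchy–Schwarz and Hölder give
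$$\iint m^2\ge\Big(\int\sqrt q\Big)^2\ge\frac{(\int q)^3}{\int q^2}.$$

All our lower bounds use the following notion. Given $q\ge0$ and a kernel $N(k,p)\ge0$, call a measurable set $C\subset B$ a *$J$-set* if
$$\Big(\int_Cq\Big)^3\le J\iint_{C\times C}N\;\int_Cq^2. \tag{8}$$
For $N=m^2$, the ball $B$ is a $J$-set exactly when $\mathcal E\ge1/J$. Three lemmas about such sets are proved in Appendix A.

**Antisymmetric Windows.** Under STDP every pre-synaptic mode ranks the post-synaptic modes in the same order. To amplify one mode of the map, the rule must amplify at least as strongly all the errors that rank above it.

**Theorem 1.** *Let $H$ be an odd Hebbian window.*

*(a) For every lateral kernel, input and cue of Section 2, the learned map of a stable model satisfies*
$$V\ge V_*:=\frac{\kappa^2}{2(2\pi)^{2d}}\iint\min\{|\hat s(k)|^2,|\hat s(p)|^2\}\,dk\,dp,\qquad \mathcal E\ge\frac49.$$
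*The same bounds hold for the whole steady state $S$. They also hold, without stability, for the solution of (4) at any finite time, started from $0$ or $\Phi$ and trained by any finite sequence of inputs with the same lateral kernel.*

*(b) Take STDP and the sharp cue. Let $f\ge0$ be even, continuous and not identically zero on $B$, and suppose that $\{f=t\}$ is a null set for every $t>0$. There are stable models with dispersive waves whose learned maps have $\hat s=f$ and $V$ arbitrarily close to $V_*$. The constant $4/9$ cannot be increased.*

*Proof.* (a) Since $H_e=0$, equation (5) shows that for each $p$ the rate $\gamma(k,p)$ is a non-negative, non-increasing function of $\alpha(k)$. The three maps have multipliers $\gamma/(1-\gamma)$, $1/(1-\gamma)$ and
$$m_0\,e^{\int_0^T(\gamma-1)}+\int_0^Te^{\int_{T'}^T(\gamma-1)}\,dT',\qquad m_0\in\{0,1\}.$$
Each is non-negative and non-decreasing in $\gamma$. Hence
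$$m(k,p)^2\ge f(p)^2\ge q(p)\qquad\text{whenever }\alpha(k)\le\alpha(p).$$
Lemma 2, with $C=B$ and $N=m^2$, gives both bounds.

(b) For large $n$ set $\alpha(k)=e^{-n^2f(k)}$ and $\tau\omega(p)=e^n\alpha(p)$. Since $H_o(\omega(p))>0$, we may choose $P(p)$ so that
$$\gamma(k,p)=\frac{f(p)}{1+f(p)}\cdot\frac{1+e^{2n}}{e^{2n^2(f(p)-f(k))}+e^{2n}}.$$
The second factor equals 1 on the diagonal, so $m(p,p)=f(p)$. It never exceeds $1+e^{-2n}$, so for large $n$ the models are stable and $m$ is uniformly bounded. It tends to 1 if $f(k)\ge f(p)$ and to 0 otherwise. By dominated convergence and the assumption on level sets,
$$\iint m^2\longrightarrow\iint_{f(k)\ge f(p)}f(p)^2=\frac12\iint\min\{f(k)^2,f(p)^2\}.$$
Thus $V\to V_*$.

Now take $f(k)^2=1-(|k|/K)^d$, whose values are uniformly distributed on $[0,1]$. Then $\int q=|B|/2$, $\int q^2=|B|/3$ and $\iint m^2\to|B|^2/6$. Equation (7) gives $\mathcal E\to4/9$. ∎

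**Refinement.** Suppose that a cell draws on a pre-synaptic region of volume $\Lambda$. Suppose also that the expected error energy in that region does not exceed the energy of the arbor, so that $V\Lambda\le\|s\|_2^2$. Theorem 1 then gives
$$\mathcal A\ge\tfrac49\kappa^2\Lambda.$$
The region holds at most $9/(4\kappa^2)$ arbor areas, however slow or thin the waves are and however short the window is.

**Sensitivity.** Part (a) used only that $\gamma$ is non-negative and non-increasing in $\alpha$. It therefore also holds for static input, where $P$ is concentrated at $\omega=0$, with any Hebbian window.

Exact antisymmetry is not needed either. For the window (3), the derivative in $\alpha$ of the integrand of (5) has the sign of
$$-(A_++A_-)\alpha^2+\tau^2\omega^2\big[(A_++A_-)-2\alpha(A_+-A_-)t_p/\tau\big].$$
So part (a) holds whenever
$$0\le A_++A_-\le2(A_+-A_-)\frac{t_p}{\tau}\min\alpha.$$
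With the estimate $t_p=0.56$ s and the default $\tau=0.1$ s of [7], and lateral gain at most 2, this covers $-1\le A_-/A_+\le2/3$.

**Symmetric Windows.** For CDP and dispersive waves, equation (5) becomes
$$\gamma(k,p)=g(p)\operatorname{sech}\big(\xi(k)-\zeta(p)\big),\qquad \zeta(p)=\log\big(\tau\omega(p)\big),\qquad g(p)=\frac{P(p)H_e(\omega(p))}{2\tau\omega(p)}. \tag{9}$$
The amplitude $g\ge0$ can be prescribed through $P$. Each pre-synaptic mode now favours the post-synaptic modes that follow it with a phase lag of $45^\circ$. Different frequencies favour different partners, and this removes the obstruction in Theorem 1.

Two resources limit the effect. One is the amplification: if $\sup m=M$, the slowest mode relaxes in $1+M$ synaptic lifetimes. The other is the range of the lateral gain. For $M>0$ and $R>1$, let $\mathcal E_*(H,M,R)$ be the infimum of $\mathcal E$ over the learned maps of all stable models with window $H$ such that
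$$\sup m\le M,\qquad \max_B\alpha\le R\min_B\alpha.$$

**Theorem 2.** *(a) For every Hebbian window,*
$$\mathcal E_*(H,M,R)\ge\frac{\pi}{(\sqrt{2M}+3)\log R+26}.$$

*(b) For every window with $\int H>0$,*
$$\mathcal E_*(H,M,R)\le\frac{\pi}{\sqrt{2M}\,\log R}.$$
*For CDP this inequality is met by a model with dispersive waves and the sharp cue, whose mean arbor is exactly $M\phi$.*

*Consequently, for every Hebbian window with positive integral and every fixed $R>1$, we have $\mathcal E_*\sim\pi/(\sqrt{2M}\log R)$ as $M\to\infty$.*

*Proof.* Put $L=\log R$.

(a) We first show that $\gamma$ cannot have a sharp peak as a function of $\xi(k)$. Fix $p$ with $f(p)>0$, and let $F(z)$ be the right side of (5) with $\alpha(k)$ replaced by $e^z$. Since $H$ is Hebbian, $F$ is a positive mixture of the functions $e^{jz}/(e^{2z}+\nu^2)$, with $j\in\{0,1\}$ and $\nu=\tau\omega$. Their logarithms have second derivative
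$$-\frac{4\nu^2e^{2z}}{(e^{2z}+\nu^2)^2}\ge-1.$$
They therefore become log-convex when multiplied by $e^{z^2/2}$. Positive mixtures of log-convex functions are log-convex, by Hölder's inequality. Hence $\log F(z)+z^2/2$ lies above its tangent at $\xi(p)$, which says that
$$\gamma(k,p)\ge\gamma(p,p)\,e^{-\ell},\qquad \ell=\tfrac12\Delta^2-\beta(p)\Delta,\qquad \Delta=\xi(k)-\xi(p),$$
where $\beta(p)=(\log F)'(\xi(p))$.

Using $e^{-\ell}\ge1-\ell$, we obtain
$$0<1-\gamma(k,p)\le\big(1-\gamma(p,p)\big)\big(1+f(p)\ell\big).$$
In particular $1+f(p)\ell>0$, and
$$m(k,p)^2\ge\frac{f(p)^2e^{-2\ell}}{(1+f(p)\ell)^2}=\int_0^\infty\theta e^{-\theta}N_\theta(k,p)\,d\theta,\qquad N_\theta=f(p)^2e^{-(2+\theta f(p))\ell}. \tag{10}$$
When $f(p)=0$ we set $\beta(p)=0$, and (10) holds trivially.

Since $f\le M$ and $q\le f^2$, the kernel $N_\theta$ satisfies the hypothesis of Lemma 3 with $\vartheta=1+\theta M/2$ and $b(p)=(2+\theta f(p))\beta(p)$. As $\sqrt\vartheta\le1+\sqrt{\theta M/2}$, the ball $B$ is a $J(\theta)$-set for $N_\theta$, where
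$$J(\theta)=L\sqrt{\frac{\theta M}{2\pi}}+\frac{L}{\sqrt\pi}+\frac{13}2.$$
Insert (10) into (7) and apply Cauchy–Schwarz in $\theta$:
$$\mathcal E\ge\int_0^\infty\frac{\theta e^{-\theta}}{J(\theta)}\,d\theta\ge\frac{\big(\int_0^\infty\sqrt\theta\,e^{-\theta}d\theta\big)^2}{\int_0^\infty J(\theta)e^{-\theta}d\theta}=\frac{\pi}{(\sqrt{2M}+4/\sqrt\pi)L+26}.$$
Finally, $4/\sqrt\pi<3$.

(b) Take the sharp cue and, for any $\alpha_0>0$, set
$$\alpha(k)=\alpha_0R^{(|k|/K)^d},\qquad \tau\omega(p)=\alpha(p).$$
Then $\zeta=\xi$, and $\xi$ carries Lebesgue measure on $B$ to the constant density $|B|/L$ on an interval of length $L$.

For CDP choose $g=M/(1+M)$ in (9). With $v=\xi(k)-\zeta(p)$,
$$m=\frac{M}{(1+M)\cosh v-M}\le\frac{M}{1+Mv^2/2},\qquad \int_{\mathbb R}\frac{dv}{(1+Mv^2/2)^2}=\frac{\pi}{\sqrt{2M}}. \tag{11}$$
The model is stable and $f\equiv M=\sup m$. Therefore
$$\mathcal E=\frac{\iint m^2}{M^2|B|^2}\le\frac{\pi}{\sqrt{2M}\,L}.$$

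For a general window, fix $M'<M$, put $g'=M'/(1+M')$ and take $P(p)=2g'\alpha(p)/H_e(0)$. The transforms $H_e$ and $H_o$ are continuous, with $H_e(0)>0$ and $H_o(0)=0$. As $\alpha_0\to0$, the rate (5) therefore converges uniformly to $g'\operatorname{sech}v$, which does not depend on $\alpha_0$. For small $\alpha_0$ the model is stable and $\sup m\le M$. Its residual error converges to a value at most $\pi/(\sqrt{2M'}L)$. Let $M'$ increase to $M$. ∎

The separation between the two rules does not depend on our definition of area. Fix an even, non-zero profile $0\le f_0\le1$, and use $g=Mf_0/(1+Mf_0)$ in the CDP example. Then $\hat s=Mf_0$ and $m$ can only decrease, so $V/\|s\|_2^2=O(M^{-1/2})$. Under STDP the same arbor shape has $V/\|s\|_2^2\ge V_*/\|s\|_2^2$, a positive number independent of $M$.

The separation also survives if $\Phi$ is not subtracted. In the CDP example this replaces $m$ by $m+1$, and the triangle inequality in $L^2(B\times B)$ shows that $\sqrt{\mathcal E}$ increases by at most $1/M$.

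### 3.1 Waves of a Single Speed

**A Matched Kernel.** Dispersion is not needed for the rate $M^{-1/2}$. Take CDP, the sharp cue, waves of speed $c$, and
$$\alpha(k)=\tau c\max\{|k|,K/R\}.$$
Set $g=M/(1+M)$ on the shell $\Sigma=\{K/R\le|p|\le K\}$ and $g=0$ elsewhere. Then $\zeta=\xi$ on $\Sigma$, so $\hat s=M1_\Sigma$.

The function $\zeta(p)=\log(\tau c|p|)$ carries Lebesgue measure on $B$ to a density at most $d|B|$. Integrating $m^2$ first over $p$, with the help of (11), gives
$$\mathcal E=\frac{\iint m^2}{M^2|\Sigma|^2}\le\frac{d\,\pi}{(1-R^{-d})^2\sqrt{2M}}.$$

**Resonant Speeds.** This kernel was matched to the speed. Some matching is necessary. For a radial kernel, write $\alpha(k)=\alpha(|k|)$. Call $c>0$ *resonant at* $r_0\in(0,K]$ if
$$\alpha(r_0)=\tau cr_0,\qquad \alpha'(r_0)=\tau c.$$
In other words, the line $r\mapsto\tau cr$ is tangent to the graph of $\alpha$.

**Theorem 3.** *Fix CDP, a radial kernel with $\alpha\in C^1[0,K]$, and a speed $c>0$. Consider the learned maps of all stable models driven by waves of that speed.*

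*(a) If $c$ is not resonant, then $\inf\mathcal E>0$, with no restriction on amplification.*

*(b) If $c$ is resonant at $r_0$, and $\alpha'(r)\ne0$ wherever $\alpha(r)=\alpha(r_0)$, then $\inf\mathcal E=0$ for the sharp cue.*

*Proof.* Define the mismatch $D(r)=\log(\tau cr/\alpha(r))$, so that $D=\zeta-\xi$. Resonance at $r_0$ means $D(r_0)=D'(r_0)=0$. Let the interval $I$ be the range of $\xi$, and let $L$ be its length.

(a) The zeros of $D$ are simple and $D(r)\to-\infty$ as $r\to0$, so there are finitely many of them. Let $Z$ be the set of values of $\xi$ at these zeros, or any one point of $I$ if there are none. Near a zero, $|D|$ grows linearly and $\xi$ is Lipschitz. Away from the zeros, $|D|$ is bounded below. Hence
$$\operatorname{dist}(\xi,Z)\le C_1|D|\quad\text{on }(0,K],$$
where $C_1$ depends only on the kernel and $\tau c$.

Modes with $f(p)=0$ have $q(p)=0$ and may be discarded. On the set where $\zeta(p)<\min I$, equation (9) shows that $m(k,p)$ decreases with $\xi(k)$. On the set where $\zeta(p)>\max I$, it increases. By Lemma 2, each is a $9/4$-set for $N=m^2$.

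For any remaining $p$, some $k$ has $\xi(k)=\zeta(p)$, so stability forces $g(p)<1$. Since $1+1/f(p)=\cosh D(|p|)/g(p)$, we obtain
$$D(|p|)^2\le\frac{2}{f(p)},\qquad \frac1{g(p)}\le1+\frac1{f(p)}.$$
Divide these modes into $|Z|$ classes according to the point of $Z$ nearest to $\xi(p)$. Suppose that $k$ and $p$ lie in one class and $f(k)\ge f(p)$. Then $v=\xi(k)-\zeta(p)$ satisfies both $|v|\le L$ and
$$|v|\le C_1|D(|k|)|+(C_1+1)|D(|p|)|\le(2C_1+1)\sqrt{2/f(p)}.$$
Using $\cosh v-1\le\frac12v^2\cosh L$, we find
$$\frac{f(p)}{m(k,p)}\le\cosh v+f(p)(\cosh v-1)\le\big(1+(2C_1+1)^2\big)\cosh L=:C_2.$$
Apply Lemma 2 to $C_2^2m^2$ with ordering function $-f$. It shows that each class is a $9C_2^2/4$-set for $m^2$. Lemma 1 now gives
$$\frac1{\mathcal E}\le\frac92+\frac94|Z|C_2^2.$$

(b) Fix $\epsilon\in(0,1)$. For all sufficiently small $w>0$, we have $|D|\le\delta:=\epsilon w\le1$ on the shell $\Sigma=\{r_0-w\le|p|\le r_0\}$. Take $g=1_\Sigma/(1+\delta^2)$, which gives a stable model. For $p\in\Sigma$,
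$$\frac1{3\delta^2}\le f(p)\le\frac1{\delta^2},\qquad m(k,p)\le\frac1{\delta^2+\frac12(\xi(k)-\zeta(p))^2}.$$
By the assumption on $\alpha'$, the image of Lebesgue measure under $\xi$ has bounded density near $\xi(r_0)$. For small $w$ it follows that $\int m(k,p)^2\,dk\le C\delta^{-3}$ for all $p\in\Sigma$. Equation (7) gives
$$\mathcal E\le C'\,\frac{|\Sigma|\delta^{-3}\cdot|\Sigma|\delta^{-8}}{|\Sigma|^3\delta^{-12}}=C'\frac{\delta}{|\Sigma|}\le C''\epsilon.$$
The constants do not depend on $\epsilon$ or $w$. ∎

At a resonant speed, $\tau c$ is a critical value of $\alpha(r)/r$. By Sard's theorem, almost every speed therefore falls under part (a).

As an example, take the excitatory Gaussian kernel $\hat W=w_0e^{-\sigma^2r^2/2}$ with $0<w_0<1$. Tangency requires $w_0(1+2x)e^{-x}=1$, where $x=\sigma^2r^2/2$. For large enough $K$, a resonant speed exists exactly when $w_0\ge\sqrt e/2\approx0.82$. There are at most two such speeds, and part (b) applies to them.

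The arbors built in part (b) occupy a narrowing band of wave numbers, so their area grows as $\mathcal E$ falls. With the matched kernel above, their shape stays fixed.

## 4 Discussion

**Organisation.** In the translation-invariant theory, STDP and CDP differ only in the shape of the training function. Once wiring errors are admitted, they differ by an unbounded factor. Relative to the untrained sharp cue, STDP lowers the root mean square error on an arbor area by at most one third. CDP can lower it without limit. This improvement needs time-varying input, since static patterns obey the same bound as STDP.

**Refinement.** Under CDP the error is traded against time. For fixed $R$ and small $\mathcal E$, Theorem 2 shows that the least relaxation time compatible with residual error $\mathcal E$ is asymptotic to $\pi^2/(2\mathcal E^2\log^2R)$ synaptic lifetimes.

Theorem 3 gives wave speed a role beyond setting the width of the arbor. Moving from a resonant speed to a non-resonant one restores a floor on the error, whatever the waveform. Wave speed is altered in the $\beta2$ mutant [14], but we have no evidence that the wild type is near resonance.

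**Future Directions.** Our results concern the averaged, linearised model with signed weights, fixed instantaneous lateral connections and unbiased wave directions. We prove nothing about firing thresholds, bounds on weights or plastic lateral connections. Theorem 1 shows that a system which corrects more error using antisymmetric STDP must depart from at least one of our assumptions.

The examples establish what the model permits, and they are finely tuned. In particular, the single-speed examples use profiles that go both above and below baseline, unlike the Gaussian pulses of [7]. It would be useful to know whether a homeostatic process could supply this tuning. Theorem 2(a) also leaves open windows whose cosine transform changes sign, as can happen when a window has strong depressing flanks.

**Conclusion.** In the linearised theory of [7] with frozen wiring errors, the optimal residual error under STDP is exactly $4/9$. Under the symmetric rule it tends to zero as $\pi/(\sqrt{2M}\log R)$, and this rate and constant are optimal among Hebbian windows.

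## Appendix: A

Throughout, $q\ge0$ is bounded, $N\ge0$, and all functions and sets are measurable.

**Lemma 1.** *A finite disjoint union of $J_i$-sets is a $(\sum_iJ_i)$-set.*

*Proof.* Write $N_i=\iint_{C_i\times C_i}N$ and $Q_i=\int_{C_i}q^2$. By (8) and Hölder's inequality,
$$\sum_i\int_{C_i}q\le\sum_i(J_iN_iQ_i)^{1/3}\le\Big(\sum_iJ_i\sum_iN_i\sum_iQ_i\Big)^{1/3}.$$
The sets $C_i\times C_i$ are disjoint subsets of the square of the union, and the claim follows. ∎

The second half of the next proof is a moment inequality of Carlson's type [5], which we prove for completeness.

**Lemma 2.** *Suppose there is an ordering function $o:C\to\mathbb R$ such that $N(k,p)\ge q(p)$ whenever $k,p\in C$ and $o(k)\le o(p)$. Then*
$$\iint_{C\times C}N\ge\frac12\iint_{C\times C}\min\{q(k),q(p)\},$$
*and $C$ is a $9/4$-set.*

*Proof.* Every pair is ordered in at least one direction, so
$$N(k,p)+N(p,k)\ge\min\{q(k),q(p)\}.$$
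Integration gives the first claim.

For $t\ge0$, let $n(t)=|\{p\in C:q(p)>t\}|$, and put $I_0=\int_0^\infty n\,dt$ and $I_1=\int_0^\infty tn\,dt$. Then
$$\int_Cq=I_0,\qquad \int_Cq^2=2I_1,\qquad \iint_{C\times C}\min\{q(k),q(p)\}=\|n\|_2^2.$$
We may assume that $I_0>0$. With $t_0=3I_1/I_0$, Cauchy–Schwarz gives
$$2I_1=\int_0^\infty(t_0-t)\,n\,dt\le\int_0^{t_0}(t_0-t)\,n\,dt\le(t_0^3/3)^{1/2}\|n\|_2.$$
Squaring and rearranging yields $I_0^3\le\frac94\cdot\frac12\|n\|_2^2\cdot2I_1$, which implies (8) with $J=9/4$. ∎

**Lemma 3.** *Let $\xi$ take values in an interval of length $L$, and let $\vartheta>0$. Suppose that, for some real function $b$ and all $k,p\in B$,*
$$N(k,p)\ge q(p)\exp\!\big(b(p)\Delta-\vartheta\Delta^2\big),\qquad \Delta=\xi(k)-\xi(p).$$
*Then $B$ is a $J$-set with $J=L\sqrt{\vartheta/\pi}+13/2$.*

*Proof.* Translate the interval to $[0,L]$ and put $t(p)=\xi(p)+b(p)/(2\vartheta)$. Completing the square, the hypothesis becomes
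$$N(k,p)\ge q(p)\,e^{\vartheta(\xi(p)-t(p))^2}\,e^{-\vartheta(\xi(k)-t(p))^2}. \tag{12}$$
Lemma 2 applies on $\{t<0\}$ with $o=\xi$, and on $\{t>L\}$ with $o=-\xi$. These two sets contribute $9/2$ in Lemma 1. Put $\mu=\sqrt{\vartheta/\pi}$. It remains to show that $C=\{0\le t\le L\}$ is a $(\mu L+2)$-set.

Let $\psi(z)=\sqrt{2\vartheta/\pi}\,e^{-2\vartheta z^2}$. This is a probability density, and
$$(\psi*\psi)(z)=\mu e^{-\vartheta z^2},\qquad \psi(z-\xi)\,\psi(z-t)=e^{-\vartheta(\xi-t)^2}\,\psi\Big(z-\frac{\xi+t}2\Big)^2.$$
Define
$$X(z)=\int_C\psi(z-\xi(k))\,dk,\qquad Y(z)=\int_Cq(p)\,e^{\vartheta(\xi(p)-t(p))^2}\psi(z-t(p))\,dp,$$
$$U(z)=\int_C\sqrt{q(p)}\;\psi\Big(z-\frac{\xi(p)+t(p)}2\Big)\,dp.$$
The second identity and Cauchy–Schwarz give $U^2\le XY$. The first identity and (12) then give
$$\int_{\mathbb R}U^2\le\int_{\mathbb R}XY\le\mu\iint_{C\times C}N. \tag{13}$$

We test $U$ against the function
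$$\chi(z)=1_{[0,L]}(z)+\frac{\psi(z)+\psi(z-L)}{2\mu}.$$
For $v\ge0$ we have $\int_v^\infty\psi\le\frac12e^{-2\vartheta v^2}\le\frac12e^{-\vartheta v^2}$. Hence, for $v\in[0,L]$,
$$(\chi*\psi)(v)=1-\int_v^\infty\psi-\int_{L-v}^\infty\psi+\tfrac12e^{-\vartheta v^2}+\tfrac12e^{-\vartheta(L-v)^2}\ge1.$$
For $p\in C$ the midpoint $(\xi(p)+t(p))/2$ lies in $[0,L]$, so $\int\chi U\ge\int_C\sqrt q$. Expanding the square and using $\int_0^L\psi\le\frac12$ and $\psi*\psi\le\mu$ gives $\int\chi^2\le L+2/\mu$. By Cauchy–Schwarz and (13),
$$\Big(\int_C\sqrt q\Big)^2\le(\mu L+2)\iint_{C\times C}N.$$
Hölder's inequality $(\int_Cq)^3\le(\int_C\sqrt q)^2\int_Cq^2$ completes the proof. ∎
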